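# A Short Proof of the Oracle Property for Penalized Estimating Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Johnson, Lin, and Zeng (2008) on the existence, sparsity, and asymptotic normality of root-$n$-consistent solutions to penalized estimating equations. The dimension is fixed, and the estimating function is asymptotically linear but may be discontinuous. One calculation identifies all root-$n$-consistent approximate zero-crossings. In the continuous case, the same estimate yields an exact solution with probability tending to 1. We make explicit three things on which the original proof relies: the slope matrix of the nonzero coefficients is invertible, the penalty is negligible locally uniformly near those coefficients, and limits are taken in probability. Counterexamples show that the theorem is false if any of the three is dropped.

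**Keywords:** Adaptive lasso; Asymptotic linearity; Fixed point; Smoothly clipped absolute deviation; Variable selection; Zero-crossing

## 1. INTRODUCTION

A variable selection procedure has the *oracle* property if, in large samples, it discards the irrelevant predictors and estimates the remaining coefficients as accurately as if the correct submodel had been supplied. Fan and Li (2001) proved this property for the smoothly clipped absolute deviation (SCAD) penalty, and Zou (2006) proved it for the adaptive lasso (ALASSO). Both arguments start from an objective function.

Many semiparametric estimators are instead defined by an estimating function, which need not be a gradient or even continuous. Fu (2003) penalized smooth estimating functions, and Johnson, Lin, and Zeng (2008, thm. 1), henceforth JLZ, gave an oracle theorem that allows discontinuous ones. The meaning of a sparse solution is also discussed in the correction to Johnson (2008). Later work lets the dimension grow, for generalized estimating equations (Wang, Zhou, and Qu 2012) and for continuous estimating functions under a curvature condition (Gauss and Nagler 2024). Those results do not contain the theorem of JLZ, and we know of no earlier proof of it simpler than the original.

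JLZ treat existence, sparsity, normality, and exact solvability by four separate arguments. In this article we evaluate the quantity that defines a zero-crossing once, at an arbitrary root-$n$-consistent sequence. The result is an equivalence. One direction gives existence, and the other gives sparsity and normality together. For exact solvability, JLZ expand the penalty and bound a quadratic form on a large sphere around the true value. We center a ball at the root of the linearized equation instead, and Brouwer's theorem then applies directly. The Taylor expansions, the eigenvalue bound, and the choice of a large radius all become unnecessary.

The ingredients have earlier sources. JLZ use the root of the linearized equation in their existence proof. The observation that the penalty dictates the sign of the equation near a zero coefficient appears in their Remark 2 and goes back to Fan and Li (2001, lemma 1). Applying Brouwer's theorem to a Newton-type map is a standard device; see Koshiba (1971) for perturbations of linear maps, and Ravikumar, Wainwright, Raskutti, and Yu (2011) and van de Geer (2014, sec. 6) for statistical uses. Our contribution is the equivalence and the derivation of the whole theorem from one pair of local estimates.

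One qualification is needed. Read literally, the printed theorem is false, because its conditions omit two requirements used in its proof. It also leaves a mode of convergence unspecified. We prove all of its conclusions with those requirements stated, as condition C.3, and with limits in probability.

Section 2 introduces the notation. Section 3 states the theorem and shows that these qualifications cannot be removed, and Section 4 comments on its scope. The proofs occupy Appendixes A and B.

## 2. PENALIZED ESTIMATING FUNCTIONS

Let $\mathbf U(\boldsymbol\beta)\in\mathbb R^d$ be an estimating function for $\boldsymbol\beta\in\mathbb R^d$ computed from $n$ observations, with $d$ fixed. Its penalized version $\mathbf U^P$ has components

$$U_j^P(\boldsymbol\beta)=U_j(\boldsymbol\beta)-n\,q_{nj}(|\beta_j|)\operatorname{sgn}(\beta_j),\qquad j=1,\ldots,d.$$

Each $q_{nj}$ is continuous on $(0,\infty)$, and the penalty term is 0 when $\beta_j=0$. The $q_{nj}$ may depend on the data, in which case limits involving them are in probability.

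JLZ (remark 3) apply their theorem to four choices of $q_{nj}(t)$:

- hard thresholding, $2(\lambda_n-t)_+$;
- SCAD, $\min\{\lambda_n,(a\lambda_n-t)_+/(a-1)\}$ with $a>2$;
- ALASSO, $\lambda_n/|\beta_j^{o}|$, where $\boldsymbol\beta^{o}$ is a root-$n$-consistent unpenalized estimator;
- the logarithmic penalty, $\lambda_n/t$.

For the first two, $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. For the last two, $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. All four functions are nonnegative and nonincreasing in $t$.

Throughout, $|\cdot|$ is the Euclidean norm. Where measurability is in question, convergence is understood in terms of outer probability (van der Vaart and Wellner 1996, part 1).

## 3. ASYMPTOTIC RESULTS

Order the coordinates so that exactly the first $s$ components of the true value $\boldsymbol\beta_0$ are nonzero. On a bold vector, the subscripts 1 and 2 denote the first $s$ and the last $d-s$ components, so that $\boldsymbol\beta_0=(\boldsymbol\beta_{01},\mathbf 0)$. On a matrix, the subscript 11 denotes the leading $s\times s$ block. Put $\mathbf Z=n^{-1/2}\mathbf U(\boldsymbol\beta_0)$. The conditions below are to hold for every fixed $M>0$.

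**C.1.** $\mathbf Z\to_d \mathrm N(\mathbf 0,\mathbf V)$, and for some fixed matrix $\mathbf A$,

$$\sup_{|\boldsymbol\beta-\boldsymbol\beta_0|\le Mn^{-1/2}}\bigl|n^{-1/2}\mathbf U(\boldsymbol\beta)-\mathbf L(\boldsymbol\beta)\bigr|=o_p(1),\qquad\text{where }\ \mathbf L(\boldsymbol\beta)=\mathbf Z+n^{1/2}\mathbf A(\boldsymbol\beta-\boldsymbol\beta_0).$$

**C.2.**

- **a.** For $j\le s$ and fixed $t>0$, $n^{1/2}q_{nj}(t)\to0$ and $q_{nj}'(t)\to0$.
- **b.** For $j>s$, $n^{1/2}\inf_{0<t\le Mn^{-1/2}}q_{nj}(t)\to\infty$.

**C.3.**

- **a.** $\mathbf A_{11}$ is nonsingular.
- **b.** For $j\le s$, $n^{1/2}\sup_{|\theta-\beta_{0j}|\le Mn^{-1/2}}|q_{nj}(|\theta|)|\to0$.

### Remark 1

Conditions C.1 and C.2 follow from the conditions with the same labels in JLZ. Condition C.3 records what those authors use tacitly. Their proof begins by inverting $\mathbf A_{11}$, and for SCAD the inverse in their statement equals $\mathbf A_{11}^{-1}$ for large $n$.

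They also apply the limits in C.2a at moving points within $O(n^{-1/2})$ of $\beta_{0j}$: the first limit in proving part a, and the second in proving part c. Uniformity of the first limit over such points is C.3b. Uniformity of the second implies C.3b, because for $|\theta-\beta_{0j}|\le Mn^{-1/2}$ the mean value theorem gives

$$n^{1/2}|q_{nj}(|\theta|)|\le n^{1/2}|q_{nj}(|\beta_{0j}|)|+M\sup_{|\tau-\beta_{0j}|\le Mn^{-1/2}}|q_{nj}'(|\tau|)|.$$

### Remark 2

Condition C.3 is often automatic. Part a holds whenever $\mathbf A+\mathbf A^T$ is positive or negative definite. Part b follows from C.2a whenever $q_{nj}$ is nonnegative and nonincreasing, because the supremum is eventually at most $q_{nj}(|\beta_{0j}|/2)$. This covers all four penalties of Section 2.

To define solutions when $\mathbf U^P$ has jumps, let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis and set

$$D_j(\boldsymbol\beta)=\limsup_{\varepsilon\to0+}\ n^{-1}U_j^P(\boldsymbol\beta+\varepsilon\mathbf e_j)\,U_j^P(\boldsymbol\beta-\varepsilon\mathbf e_j).$$

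Following JLZ, we call $\hat{\boldsymbol\beta}$ a *zero-crossing* if $D_j(\hat{\boldsymbol\beta})\le0$ for all $j$. We call it an *approximate zero-crossing* if $P\{D_j(\hat{\boldsymbol\beta})>\eta\}\to0$ for all $j$ and all $\eta>0$. JLZ write the latter requirement as $\limsup_nD_j(\hat{\boldsymbol\beta})\le0$, and their proof treats it as a limit in probability. Root-$n$ consistency means that $\hat{\boldsymbol\beta}=\boldsymbol\beta_0+O_p(n^{-1/2})$.

### Theorem 1

*Assume C.1–C.3.*

**a.** *The function $\mathbf U^P$ has a root-$n$-consistent approximate zero-crossing.*

**b.** *Every root-$n$-consistent approximate zero-crossing $\hat{\boldsymbol\beta}$ satisfies $P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and*

$$n^{1/2}(\mathbf A_{11}+\boldsymbol\Sigma_{11})\bigl\{\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{01}+(\mathbf A_{11}+\boldsymbol\Sigma_{11})^{-1}\mathbf b_n\bigr\}\to_d\mathrm N(\mathbf 0,\mathbf V_{11}),\tag{1}$$

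*where $\boldsymbol\Sigma_{11}=\operatorname{diag}\{-q_{nj}'(|\beta_{0j}|)\operatorname{sgn}(\beta_{0j})\}_{j\le s}$ and $\mathbf b_n=\{-q_{nj}(|\beta_{0j}|)\operatorname{sgn}(\beta_{0j})\}_{j\le s}$.*

**c.** *Suppose also that $\boldsymbol\beta_1\mapsto\mathbf U_1(\boldsymbol\beta_1,\mathbf 0)$ is continuous. Then there is a root-$n$-consistent $\hat{\boldsymbol\beta}=(\hat{\boldsymbol\beta}_1,\mathbf 0)$ that, with probability tending to 1, solves $\mathbf U_1^P(\hat{\boldsymbol\beta})=\mathbf 0$ exactly and is a zero-crossing of $\mathbf U^P$.*

Appendix A contains the proof. It uses two outside results, both also used by JLZ. One is Slutsky's lemma, that adding an $o_p(1)$ term preserves a limit in distribution. The other is Brouwer's theorem, that a continuous map of a closed Euclidean ball into itself has a fixed point.

The next result explains why C.3 and the limits in probability must appear. It is proved in Appendix B and plays no role in the proof of Theorem 1.

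### Proposition 1

**a.** *Let the penalty satisfy C.2 and C.3b, and let $\mathbf A$ be any matrix with $\mathbf A_{11}$ singular. Then the conclusion of Theorem 1a fails for some $\mathbf U$ satisfying C.1 with this $\mathbf A$.*

**b.** *Let $d=s=1$ and $\beta_0>0$, and let a nonrandom penalty satisfy C.2a but not C.3b. Then the conclusion of Theorem 1a or 1b fails for some $U$ satisfying C.1 with $A\ne0$. There are such penalties that meet all the printed conditions of JLZ.*

**c.** *There is an example satisfying C.1–C.3, with $d=s=1$ and $U$ continuous, in which $\limsup_nD_1(\hat\beta)=\infty$ almost surely for every sequence $\hat\beta$. In this example, for every $n\ge2$, there is positive probability that $U^P$ has no root.*

## 4. REMARKS

The proof describes the solutions completely at the root-$n$ scale. Under C.1–C.3, the root-$n$-consistent approximate zero-crossings are exactly the sequences with

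$$P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1\qquad\text{and}\qquad\hat{\boldsymbol\beta}_1=\boldsymbol\beta_{01}-n^{-1}\mathbf A_{11}^{-1}\mathbf U_1(\boldsymbol\beta_0)+o_p(n^{-1/2});$$

see (A.5) and (A.6). This class is the same for every penalty satisfying the conditions.

The proof also shows what each condition is for. Sparsity needs only C.1 and C.2b. The derivative of the penalty is needed only because $\boldsymbol\Sigma_{11}$ occurs in (1). Nonsingularity of the full matrix $\mathbf A$, which JLZ assume, is never used.

Like the original, the theorem is local. It makes no assertion about solutions that are not root-$n$-consistent, or about which solution a numerical algorithm will find.

## APPENDIX A: PROOF OF THEOREM 1

Write $\mathbf F=n^{-1/2}\mathbf U^P$. Let $\hat{\boldsymbol\beta}$ be any root-$n$-consistent sequence, and let $B$ be the closed ball of radius $n^{-1/2}$ around it. The uniform limits in C.1, C.2b, and C.3b hold over $B$, because the probability that $B\not\subset\{|\boldsymbol\beta-\boldsymbol\beta_0|\le Mn^{-1/2}\}$ vanishes as $n\to\infty$ and then $M\to\infty$. Thus C.1 and C.3b give

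$$\delta\equiv\sup_B|\mathbf F_1-\mathbf L_1|=o_p(1).\tag{A.1}$$

Since $\sup_B|n^{-1/2}\mathbf U|=O_p(1)$ by C.1, condition C.2b gives, with probability tending to 1,

$$\operatorname{sgn}(\beta_j)F_j(\boldsymbol\beta)\le-1\quad\text{for all }j>s\text{ and all }\boldsymbol\beta\in B\text{ with }\beta_j\ne0.\tag{A.2}$$

The points $\hat{\boldsymbol\beta}\pm\varepsilon\mathbf e_j$ lie in $B$ for small $\varepsilon$. Because $\mathbf L$ is continuous and $\mathbf L(\hat{\boldsymbol\beta})=O_p(1)$, (A.1) yields

$$|D_j(\hat{\boldsymbol\beta})-L_j(\hat{\boldsymbol\beta})^2|\le2\delta|L_j(\hat{\boldsymbol\beta})|+\delta^2=o_p(1),\qquad j\le s.\tag{A.3}$$

For small $\varepsilon$, the numbers $\hat\beta_j\pm\varepsilon$ have opposite signs if $\hat\beta_j=0$ and the same sign otherwise. Hence, whenever (A.2) holds,

$$D_j(\hat{\boldsymbol\beta})\le-1\ \text{ if }\hat\beta_j=0,\qquad D_j(\hat{\boldsymbol\beta})\ge1\ \text{ if }\hat\beta_j\ne0,\qquad j>s.\tag{A.4}$$

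Together, (A.3) and (A.4) show that

$$\hat{\boldsymbol\beta}\text{ is an approximate zero-crossing}\iff P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1\ \text{ and }\ \mathbf L_1(\hat{\boldsymbol\beta})=o_p(1).\tag{A.5}$$

Finally, put $\tilde{\boldsymbol\beta}_1=\boldsymbol\beta_{01}-n^{-1/2}\mathbf A_{11}^{-1}\mathbf Z_1$, so that

$$\mathbf L_1(\boldsymbol\beta_1,\mathbf 0)=\mathbf Z_1+n^{1/2}\mathbf A_{11}(\boldsymbol\beta_1-\boldsymbol\beta_{01})=n^{1/2}\mathbf A_{11}(\boldsymbol\beta_1-\tilde{\boldsymbol\beta}_1).\tag{A.6}$$

*Part a.* The sequence $(\tilde{\boldsymbol\beta}_1,\mathbf 0)$ is root-$n$-consistent, and by (A.6) it satisfies the right side of (A.5).

*Part b.* Sparsity is part of (A.5). With (A.6), the rest of (A.5) gives $n^{1/2}\mathbf A_{11}(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{01})=-\mathbf Z_1+o_p(1)$. The left side of (1) differs from this by $n^{1/2}\boldsymbol\Sigma_{11}(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{01})+n^{1/2}\mathbf b_n$. By C.2a, this difference is $o_p(1)$ and the inverse in (1) exists with probability tending to 1. Slutsky's lemma gives (1).

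*Part c.* On the ball $K=\{\boldsymbol\beta_1:|\boldsymbol\beta_1-\tilde{\boldsymbol\beta}_1|\le n^{-1/2}\}$, define

$$T(\boldsymbol\beta_1)=\boldsymbol\beta_1-n^{-1/2}\mathbf A_{11}^{-1}\mathbf F_1(\boldsymbol\beta_1,\mathbf 0)=\tilde{\boldsymbol\beta}_1-n^{-1/2}\mathbf A_{11}^{-1}(\mathbf F_1-\mathbf L_1)(\boldsymbol\beta_1,\mathbf 0),$$

where the second equality is (A.6). By (A.1) with center $(\tilde{\boldsymbol\beta}_1,\mathbf 0)$, we have $\sup_K|T-\tilde{\boldsymbol\beta}_1|=o_p(n^{-1/2})$. So, with probability tending to 1, $T$ maps $K$ into itself and no point of $K$ has a zero coordinate, which makes $T$ continuous on $K$. On this event Brouwer's theorem gives a fixed point $\hat{\boldsymbol\beta}_1$, that is, a root of $\mathbf F_1(\cdot,\mathbf 0)$. Off this event, set $\hat{\boldsymbol\beta}_1=\tilde{\boldsymbol\beta}_1$.

Since $\hat{\boldsymbol\beta}_1\in K$, the sequence $\hat{\boldsymbol\beta}=(\hat{\boldsymbol\beta}_1,\mathbf 0)$ is root-$n$-consistent. With probability tending to 1 it is a zero-crossing, because $D_j(\hat{\boldsymbol\beta})=F_j(\hat{\boldsymbol\beta})^2=0$ for $j\le s$ by continuity, and $D_j(\hat{\boldsymbol\beta})\le-1$ for $j>s$ by (A.4). ∎

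## APPENDIX B: PROOF OF PROPOSITION 1

*Part a.* Take independent $\mathbf Y_i\sim\mathrm N(\mathbf A\boldsymbol\beta_0,\mathbf I)$ and $\mathbf U(\boldsymbol\beta)=\sum_{i=1}^n(\mathbf A\boldsymbol\beta-\mathbf Y_i)$. Then C.1 holds with no remainder, and $\mathbf Z\sim\mathrm N(\mathbf 0,\mathbf I)$. Choose a unit vector $\mathbf v$ with $\mathbf v^T\mathbf A_{11}=\mathbf 0$. Whenever $\hat{\boldsymbol\beta}_2=\mathbf 0$, the quantity $\mathbf v^T\mathbf L_1(\hat{\boldsymbol\beta})$ equals the standard normal variable $\mathbf v^T\mathbf Z_1$. The right side of (A.5) therefore cannot hold. Because (A.5) was derived without C.3a, no root-$n$-consistent approximate zero-crossing exists. This can happen with $\mathbf A$ nonsingular, for example when $d=2$, $s=1$, and

$$\mathbf A=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

*Part b.* Put $g_n(u)=n^{1/2}q_{n1}(\beta_0+n^{-1/2}u)$, so that $g_n(0)\to0$. Since C.3b fails, the intermediate value theorem and compactness give a constant $c\ne0$ and an infinite set $N$ of sample sizes along which $g_n(u_n)=c$ for some convergent sequence $u_n\to u$. In both cases below, $U^P$ is continuous near $\beta_0$, so $D_1=F^2$ there.

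Suppose that $u\ne0$. Take $U(\beta)=n(c/u)(\beta-\beta_0)$, which satisfies C.1 with $A=c/u$ and $V=0$. Let $\hat\beta=\beta_0+n^{-1/2}u_n$ for $n\in N$, and $\hat\beta=\beta_0$ otherwise. Then $F(\hat\beta)\to0$, so $\hat\beta$ is a root-$n$-consistent approximate zero-crossing. Along $N$, however, the left side of (1) tends to $c\ne0$.

Suppose that $u=0$. Take independent $Y_i\sim\mathrm N(\beta_0,1)$ and $U(\beta)=\sum_{i=1}^n(Y_i-\beta)$, so that $A=-1$, $V=1$, and

$$F(\beta_0+n^{-1/2}v)=Z-v-g_n(v).$$

The event $E_n=\{1/3\le Z/c\le2/3\}$ has a fixed positive probability. On $E_n$, for large $n\in N$, the displayed function has opposite signs at $v=0$ and $v=u_n$, and thus has a root $v_n$ between them. If a root-$n$-consistent approximate zero-crossing exists, redefine it on these events as $\beta_0+n^{-1/2}v_n$. It remains a root-$n$-consistent approximate zero-crossing. Along $N$, the left side of (1) now tends to 0 uniformly on $E_n$, so it cannot converge in distribution to $\mathrm N(0,1)$.

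For an explicit penalty, take SCAD with $\lambda_n=n^{-1/4}$ and add $n^{-1/2}\phi\{n(t-\beta_0)\}$, where $\phi\ge0$ is smooth, vanishes outside $[1,2]$, and has $\phi(3/2)=1$. For each fixed $t>0$ and all large $n$, the added term vanishes in a neighborhood of $t$. Hence all the limits in C.2a and C.2b still hold. But $g_n(\tfrac32n^{-1/2})=1$ for large $n$, so C.3b fails and the case $u=0$ applies. With this penalty, the printed theorem fails even for the estimation of a normal mean.

*Part c.* Use the same normal mean model with the unmodified SCAD penalty and $\lambda_n=n^{-1/4}$. Redefine $U\equiv n$ on the event $R_n=\{Y_n>\max_{i<n}Y_i\}$. Since $P(R_n)=1/n$, conditions C.1–C.3 continue to hold. On $R_n$, for $n\ge2$, we have $U^P\ge n(1-\lambda_n)>0$ everywhere. Thus $U^P$ has no root, and $D_1\ge n(1-\lambda_n)^2$ everywhere. The $Y_i$ are almost surely unbounded above, so $R_n$ occurs infinitely often with probability 1. ∎
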